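# Perfectly Private Collaboration Can Amplify a Bandit Learner's Memory Exponentially

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents with little memory can learn more together than alone, because their peers remember things for them. This article asks how much of that gain survives when an agent's entire communication must satisfy local differential privacy (LDP). Under perfect privacy, we determine the largest possible gain within a factor of two. For every $b\ge2$, there is a one-pass task that a $b$-bit agent solves without error while its peers see only uniformly random numbers. An isolated agent needs $2^{b-1}$ bits for this task, even with a free clock and unlimited public randomness. Conversely, $2^b$ bits always suffice to replace the peers, if arm choices are public and the peers' own data are given. An exponential gap also occurs in one-pass best-arm identification with delayed, secret-shared rewards. It persists in a stationary environment with very many arms and long observations, even if the isolated agent gets polynomially more pulls. The tasks are constructed for these separations, and no computational assumption is used.**

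***Index Terms*—Bounded memory, collaborative learning, local differential privacy (LDP), multiarmed bandits (MAB), streaming lower bounds.**

## I. Introduction

Small networked devices have a special reason to collaborate: each of them forgets. A learner with a fixed finite memory and a time-invariant rule cannot in general settle on the better of two arms [1], but a large group of such learners can [2]. Su *et al.* [2] explain this by saying that interaction amplifies memory. Chen *et al.* [3] asked whether collaboration still works under LDP, and proposed an algorithm in which every message is randomized.

The guarantee in [3] applies to one message at a time. When it must cover an agent's whole lifetime, the purpose of collaborating comes into doubt. Peers extend an agent's memory by holding information for it, and privacy forbids them to hold information about its data. In the extreme case $\varepsilon=0$, their view is independent of those data. One would expect such peers to be worth no more than a clock and a public random string.

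We show that they can be worth exponentially more. Throughout, the isolated agent used for comparison gets both the clock and the random string for free.

1) *The maximum gain.* For every $b\ge2$, some one-pass task is solvable with $b$ bits and perfectly private help, but needs $2^{b-1}$ bits in isolation (Theorems 1–3). If arm choices are public and the peers' own data are given, $2^b$ bits always simulate such help exactly (Theorem 5). For fixed $\varepsilon>0$ and a passive stream of length $T$, $O(2^b(b+\log T))$ bits give any fixed simulation accuracy (Theorem 6).

2) *Best-arm identification.* Suppose that one of $K$ arms is rewarding, where $K\ge16$ is a power of two. Suppose also that rewards arrive in one pass as three additive shares, one misaligned and one delayed. With perfectly private help, $2\log K$ bits identify the best arm. In isolation, more than $K/16$ bits are needed.

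3) *Stationary arms.* An exponential gap also holds when every arm returns independent, identically distributed observations and may be pulled in any order. The isolated agent may use any fixed power of the helped agent's number of pulls (Theorem 4). This construction has doubly exponentially many arms and exponentially long observations. Some limit on pulls is necessary (Theorem 7).

The mechanism is simple. The agent samples its data at a secret random position. Later data move that position, but leave it uniformly distributed, so the new position can be handed to a peer. The agent keeps only a short sum of sampled bits, and the peers remember *which* bits were summed. Public randomness cannot play this role, because the final positions are not known when the samples must be taken. The main work is to prove that no other isolated strategy avoids the difficulty.

We claim no exponential gap for the ordinary Bernoulli bandit with directly observed rewards.

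Organization: Section II reviews earlier work, and Section III defines the model and the tasks. Section IV gives the algorithms. Section V contains all proofs, and Section VI concludes.

## II. Related Work

Finite-memory bandits were studied in [1], and their collaborative version in [2] and [3]. Strong memory lower bounds for a single learner include Raz's theorem on parities [4]; see [5] for a survey. Our privacy notion is the fully interactive form of LDP [6], [7], applied to all observations of an agent as in user-level LDP [8].

Dinur *et al.* [9] showed, under cryptographic assumptions, that privacy can increase space requirements exponentially. Epasto *et al.* [10] proved an unconditional separation of that kind. These works compare private with nonprivate algorithms. We compare a privately helped agent with one that does not communicate at all.

Encryption lets a small client use untrusted storage [11]. Without computational assumptions, however, a $b$-bit key hides at most $b$ bits [12]. Instance hiding [13] asks whether an oracle that learns nothing can save computation. The closest recent comparison is catalytic memory, an auxiliary space that must be restored after use. Becker *et al.* [14] proved that it saves at most a constant factor in one-pass streaming. We know of no earlier exponential saving in space, over algorithms with free public randomness, from a single helper whose view is independent of the data.

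Several ingredients are borrowed. Blinded pointers into tables are familiar from garbled circuits [15]. Our lower bounds use Hellinger distance as in [16], an entropy argument as in [17], and a pointer-chasing argument in the spirit of [18]. The simulations use invariant polytopes [19], rejection sampling for local randomizers [6], [20], and Savitch's recursion [21].

## III. Problem Definitions and Model

We follow one agent for $T$ rounds. In round $t$, it receives a *packet* $x_t$ from a finite alphabet and then exchanges any finite number of discrete messages with its peers. Between rounds it keeps one of $w=2^b$ private states.

The *transcript* $\tau$ consists of all messages and all public scheduling information, such as clock ticks. The agent may consult it at any time. If there is a choice of arm, the transcript so far determines that choice. The final answer is computed from the state and the transcript, and is not sent. The peers may collude, and any data of their own are regarded as fixed.

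*Definition 1 (Lifetime LDP):* The agent is $\varepsilon$-private if, for all packet sequences $x,x'$ and all transcripts $\tau$,
$$\mathbb P(\tau\mid x)\le e^{\varepsilon}\,\mathbb P(\tau\mid x').$$
It is *perfectly private* if $\varepsilon=0$.

*Definition 2 (Isolated agent):* An isolated $s$-bit agent has no peers and keeps one of $2^s$ states between rounds. Its arm choices, updates and answer may depend on the round number and on an unlimited read-only random string.

Computation within a round is unrestricted. Logarithms and entropies are in base two, and $\mathrm{TV}$ denotes total variation distance.

*Task 1 (Delayed feedback):* There are $K$ arms with qualities $\varphi_1,\dots,\varphi_K$. Let $m$ be a power of two, and index the coordinates of $\mathbb F_2^m$ by $\mathbb Z_m$. For $\sigma\in\mathbb Z_m$, write $(\sigma X)(r)=X(r-\sigma)$.

Arm $k$ produces a vector $\theta_k\in\mathbb F_2^m$ of independent Bernoulli$(\varphi_k)$ rewards. Draw $X_k,Y_k\in\mathbb F_2^m$ and an offset $\sigma_k\in\mathbb Z_m$ uniformly and independently, and define $Z_k$ by
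$$\theta_k=\sigma_kX_k+Y_k+Z_k. \tag{1}$$
The agent receives the following $3K$ packets once, in this order:
$$X_1,\ (\sigma_1,Y_1),\ \dots,\ X_K,\ (\sigma_K,Y_K),\ Z_1,\ \dots,\ Z_K .$$
Thus the first share is recorded on a clock whose offset is learned afterward, and the third share is delayed.

In instance $\mathcal I_0$ all qualities are zero. In instance $\mathcal I_k$, arm $k$ has quality one and the others have quality zero. *Identification* means finding $k$ in $\mathcal I_k$. *Detection* means deciding whether the instance is $\mathcal I_0$ or one of $\mathcal I_1,\dots,\mathcal I_K$.

*Task 2 (Stationary arms):* Take the complete $m$-ary tree of depth $L$, and write $vr$ for child $r\in[m]$ of node $v$. Each node has a hidden bit $F(v)$. Each internal node also has hidden keys $\kappa_v\in[m]^{2m}$. The goal is to find $F(\mathrm{root})$, which may be read as the name of the better of two options.

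A *box* with keys $\kappa\in[m]^{2m}$ and labels $\ell\in\mathbb F_2^m$ is the following random object. It contains a uniform permutation $\pi$ of $[2m]$. Slot $u$ is *live* if $\pi(u)\le m$. For each live slot, the box contains an independent row $G_u\in\mathbb F_2^m$, uniform subject to
$$G_u(\kappa(u))=\ell(\pi(u)). \tag{2}$$

There are three kinds of arms.

- The *key arm* of an internal node $v$ returns $\kappa_v$.
- The *box arm* of $v$ returns a fresh box with keys $\kappa_v$ and labels $\ell(r)=F(v)+F(vr)$.
- The *value arm* of a leaf $v$ returns $F(v)$.

Given the hidden parameters, all pulls are independent and each arm has a fixed law.

## IV. Collaborative Learning

The algorithm for Task 1 samples $R\le m$ rewards of each arm. It computes their image under a fixed linear map $\Phi:\mathbb F_2^{K\times R}\to\mathbb F_2^d$, whose columns are denoted by $\Phi_{k,j}$. Sums over $j$ run from $0$ to $R-1$.

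**Algorithm 1: Private sketching of delayed rewards**

1. Set $a=0\in\mathbb F_2^d$.
2. For $k=1,\dots,K$:
   - *Sample.* Draw a fresh secret uniform $u\in\mathbb Z_m$. On receiving $X_k$, add $\sum_jX_k(u+j)\Phi_{k,j}$ to $a$.
   - *Deposit.* On receiving $(\sigma_k,Y_k)$, set $r_k=u+\sigma_k$ and add $\sum_jY_k(r_k+j)\Phi_{k,j}$ to $a$. Send $r_k$ to a peer, and forget $u$ and $r_k$.
3. For $k=1,\dots,K$:
   - *Retrieve.* Fetch $r_k$. On receiving $Z_k$, add $\sum_jZ_k(r_k+j)\Phi_{k,j}$ to $a$.
4. Decode the answer from $a$.

The agent keeps $\log m+d$ bits. No large server is needed, since $K$ peers with $\log m$ bits each can hold the deposits.

The algorithm for Task 2 walks down the tree. The peers remember the current node $v$, which is a function of the transcript.

**Algorithm 2: Private descent**

1. Set $a=0\in\mathbb F_2$ and $v=\mathrm{root}$.
2. Repeat $4L$ times:
   - *Sample.* Draw a fresh secret uniform $u\in[2m]$. Pull the key arm of $v$ and keep $\kappa_v(u)$.
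   - *Deposit.* Pull the box arm of $v$ and send $r=\pi(u)$.
   - *Update.* If $r\le m$, add $G_u(\kappa_v(u))$ to $a$ and replace $v$ by $vr$.
3. If $v$ is a leaf, pull its value arm and answer $a+F(v)$. Otherwise, pull a fixed value arm and answer $0$.

Once a leaf is reached, the remaining repetitions pull the root's two arms, ignore them and send nothing. The agent makes $8L+1$ pulls and has $4m^2$ states.

## V. Theoretical Analysis

We first prove that the algorithms are correct and private. We then bound the memory needed in isolation, and finally show that private help cannot achieve much more.

### A. Learnability

*Theorem 1:* For Task 1, Algorithm 1 achieves the following.

a) It solves detection without error using $\log m+1$ bits.

b) It solves identification without error using $\log m+\lceil\log K\rceil$ bits.

c) Suppose that $\sum_k\varphi_k\le h$ and that the best arm leads by at least $\mu>0$, where $h\ge1$ and $\mu$ are known. Let $R=\lceil2\mu^{-2}\ln(20K)\rceil$ and assume $R\le m$. Then it finds the best arm with probability at least $0.9$ using $\log m+O(hR\log(KR))$ bits.

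For Task 2, Algorithm 2 is correct with probability at least $1-e^{-L/2}$ on every instance.

*Proof:* By (1), Algorithm 1 ends with $a=\Phi(\Theta)$, where $\Theta_{k,j}=\theta_k(r_k+j)$. These entries are independent Bernoulli$(\varphi_k)$ variables.

For a), take $R=d=1$ and let every column equal $1$. For b), take $R=1$ and let column $k$ be the binary expansion of $k-1$.

For c), let $q=\lceil20hR\rceil$. There are at most $(KR+1)^{2q}$ matrices of weight at most $2q$. By a union bound over a random linear map, some $\Phi$ with $d=O(q\log(KR))$ sends no nonzero such matrix to zero. This map is injective on matrices of weight at most $q$.

By Markov's inequality, $\Theta$ has weight at most $q$ with probability at least $0.95$, and it is then recovered from $a$. By Hoeffding's inequality, the best arm has the strictly largest row sum except with probability $Ke^{-R\mu^2/2}\le0.05$.

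In Algorithm 2, (2) maintains $a=F(\mathrm{root})+F(v)$. Until a leaf is reached, each repetition descends independently with probability $1/2$. By Hoeffding's inequality, fewer than $L$ descents occur with probability at most $e^{-L/2}$. ∎

### B. Privacy Preserving

*Theorem 2:* Both algorithms are perfectly private, even if all peers collude and reply dishonestly.

*Proof:* Fix any packet sequence and any history. The next value sent is the image of a fresh uniform $u$ under a bijection that does not depend on $u$. That bijection is $u\mapsto u+\sigma_k$ in Algorithm 1 and $\pi$ in Algorithm 2. The value is therefore uniform given the history. The timing of messages, the retrieval requests and the arm choices depend only on the transcript. By induction, the law of the transcript does not depend on the packets. ∎

### C. Memory Needed in Isolation

An isolated agent could solve Task 1 by remembering every offset, or by storing a whole share until its offset arrives. We show that it must pay roughly one of these two costs. The first lemma concerns what is lost when a share is compressed.

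*Lemma 1:* Let $m$ be a power of two, let $X$ be uniform on $\mathbb F_2^m$, and let $A$ be a function of $X$ with at most $2^s$ values, where $s<m$. Let $X'$ be a conditionally independent copy of $X$ given $A$. Let $\sigma$ be an independent uniform offset, and put $D=\sigma(X+X')$. Then every $\xi\in\mathbb F_2^m$ of odd weight satisfies
$$1-\mathbb E(-1)^{\langle\xi,D\rangle}\ \ge\ \gamma:=(1-s/m)^2 .$$

*Proof:* Identify $\mathbb F_2^m$ with the ring $\mathbb F_2[t]/(t^m-1)$, so that cyclic shifts are multiplications by powers of $t$. Since $m$ is a power of two, $t^m-1=(t+1)^m$. A vector of odd weight is not divisible by $t+1$, so it is a unit. Hence the $m$ shifts of $\xi$ form a basis, and the bits $B_i=\langle\xi,iX\rangle$, for offsets $i\in\mathbb Z_m$, determine $X$. Therefore
$$\sum_iH(B_i\mid A)\ge H(X\mid A)\ge m-s .$$

Let $\beta_i=\mathbb E[(-1)^{B_i}\mid A]$. Binary entropy satisfies $h_2(p)\le2\sqrt{p(1-p)}$, so $H(B_i\mid A)\le\mathbb E\sqrt{1-\beta_i^2}$. Conditional independence and Jensen's inequality now give
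$$1-\mathbb E(-1)^{\langle\xi,D\rangle}=\frac1m\sum_i\mathbb E(1-\beta_i^2)\ge\Big(\frac1m\sum_i\mathbb E\sqrt{1-\beta_i^2}\Big)^2\ge\gamma. \qquad ∎$$

The next lemma is the central step. It shows that remaining sensitive to an arm forces the agent to retain some of the incidental randomness of that arm's packets. These costs add over the arms.

*Lemma 2:* Consider a deterministic isolated agent for Task 1 with $s<m$ bits. Let $V$ be its state after $2K$ packets. Let $\delta_k$ be the total variation distance between the laws of $(V,Z_1,\dots,Z_K)$ under $\mathcal I_0$ and $\mathcal I_k$. Then
$$\sum_{k=1}^K\delta_k^2\le\frac{4s\ln2}{(1-s/m)^2}. \tag{3}$$

*Proof:* Put $W_k=\sigma_kX_k+Y_k$ and $U_k=(X_k,\sigma_k)$. The variables $W_1,U_1,\dots,W_K,U_K$ are independent and uniform, and they determine $V$. Let $P_y$ be the law of $V$ given $W=y$. Let $y^k$ be $y$ with the all-ones vector $\mathbf 1$ added to block $k$. We have $Z=W$ under $\mathcal I_0$ and $Z=W^k$ under $\mathcal I_k$, so
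$$\delta_k=\mathbb E_y\,\mathrm{TV}(P_y,P_{y^k}). \tag{4}$$

Let $J_k=I(V;U_k\mid W,U_1,\dots,U_{k-1})$, measured in nats. The chain rule gives
$$\sum_kJ_k\le s\ln2. \tag{5}$$
It remains to prove $\delta_k^2\le4J_k/\gamma$.

*Step 1: Isolate one arm.* Condition on a value of
$$C=\big((W_i)_{i\ne k},\,U_1,\dots,U_{k-1}\big).$$
This fixes the state before $X_k$ arrives. The state $A$ after $X_k$ is then a function of $X_k$ alone. Moreover, $V$ is a function of $\omega=(A,\sigma_k,Y_k)$ and of the independent variables $U_{k+1},\dots,U_K$.

Let $e(\omega)$ be the entrywise square root of the law of $V$ given $\omega$. Let $g(W_k)$ be the entrywise square root of its law given $W_k$. Both are Euclidean unit vectors. Write $J(C)$ for $I(V;U_k\mid W_k)$ under the present conditioning, so that $\mathbb EJ(C)=J_k$. The standard inequality $\mathrm{KL}(P\|Q)\ge\|\sqrt P-\sqrt Q\|^2$ gives
$$\mathbb E\|e(\omega)-g(W_k)\|^2\le J(C). \tag{6}$$

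*Step 2: Resample the forgotten share.* Draw $X'$ as a conditionally independent copy of $X_k$ given $A$, independently of $(\sigma_k,Y_k)$. Put $D=\sigma_k(X_k+X')$. Given $\omega$, the vectors $W_k$ and $W_k+D$ are independent and identically distributed. The conditional mean minimizes squared error, so (6) implies
$$\mathbb E\|g(W_k)-g(W_k+D)\|^2=2\,\mathbb E\big\|g(W_k)-\mathbb E[g(W_k)\mid\omega]\big\|^2\le2J(C). \tag{7}$$

*Step 3: Pass from $D$ to $\mathbf 1$.* Since $Y_k$ is uniform, $W_k$ is uniform and independent of $D$. Expand $g(y)=\sum_\xi\hat g(\xi)(-1)^{\langle\xi,y\rangle}$. By Parseval's identity and Lemma 1, the left side of (7) equals
$$2\sum_\xi\big(1-\mathbb E(-1)^{\langle\xi,D\rangle}\big)\|\hat g(\xi)\|^2\ \ge\ 2\gamma\sum_{\xi\text{ odd}}\|\hat g(\xi)\|^2 .$$
Consequently,
$$\mathbb E\|g(W_k)-g(W_k+\mathbf 1)\|^2=4\sum_{\xi\text{ odd}}\|\hat g(\xi)\|^2\le4J(C)/\gamma .$$

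Finally, $\mathrm{TV}(P,Q)\le\|\sqrt P-\sqrt Q\|$. The laws in (4) are averages over $U_1,\dots,U_{k-1}$, which are independent of $W$. Convexity of total variation and Jensen's inequality therefore give $\delta_k^2\le4J_k/\gamma$. Summing over $k$ and using (5) proves (3). ∎

*Theorem 3:* Suppose that an isolated $s$-bit agent for Task 1 succeeds with probability at least $2/3$ on every instance of the stated problem.

a) For detection with $K=32m^3$, we have $s\ge m$.

b) For identification with $K=m\ge16$, we have $s>K/16$.

*Proof:* Assume $s<m$ and fix the agent's randomness. By (3),
$$\frac1K\sum_k\delta_k\le\bar\delta:=\frac{1}{1-s/m}\sqrt{\frac{4s\ln2}{K}} .$$
The answer is a function of $(V,Z_1,\dots,Z_K)$. Hence the probability of any answer differs by at most $\delta_k$ between $\mathcal I_0$ and $\mathcal I_k$. The bounds that follow hold for every value of the randomness, and so also on average.

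For a), if $s\le m-1$, then $\bar\delta\le\sqrt{(\ln2)/8}<1/3$. Successful detection requires the probability of reporting a rewarding arm to differ by at least $1/3$ between $\mathcal I_0$ and every $\mathcal I_k$. This is a contradiction.

For b), the probabilities of the $K$ answers under $\mathcal I_0$ sum to at most one. The average success probability over $\mathcal I_1,\dots,\mathcal I_K$ is thus at most $1/K+\bar\delta$. If $s\le K/16$, this is less than $1/16+0.45<2/3$. ∎

With $m=2^{b-1}$, Theorems 1a, 2 and 3a give the gap of $b$ bits against $2^{b-1}$ bits. For identification with $K=m$, the peers store $K\log K$ bits and replace $\Omega(K)$ private bits. Up to a logarithmic factor, storage that reveals nothing is here as useful as trusted storage.

### D. Memory Needed for Stationary Arms

Task 1 fixes the order of the packets. In Task 2, the agent can choose the order and repeat pulls. We first show that a short record of a box says little about any label specified in advance.

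*Lemma 3:* Let $\kappa\in[m]^{2m}$ be random with entropy at least $2m\log m-\Lambda$, and let $E$ be jointly distributed with $\kappa$. Using fresh randomness, draw a box with keys $\kappa$ and fixed labels $\ell$. Let $B$ be a function of the box with at most $2^s$ values. Flipping one label changes the law of $(\kappa,E,B)$ in total variation by at most
$$\sqrt{\frac{2\ln2}{m}}\,\big(\sqrt\Lambda+\sqrt s\big).$$

*Proof:* Let label $r$ be flipped, and put $u=\pi^{-1}(r)$. Given $\pi$ and the keys of the live slots, $(\kappa,E)$ is independent of $B$ and its law does not depend on $\ell$. It therefore suffices to compare the two joint laws of $\pi$, the live keys and $B$.

List the slots in a uniformly random order $u_1,\dots,u_{2m}$. Let $d_j$ be the average, over this order, of
$$\log m-H\big(\kappa(u_j)\mid\kappa(u_1),\dots,\kappa(u_{j-1})\big).$$
The $d_j$ are nonnegative and sum to at most $\Lambda$. They are nondecreasing, by symmetry and because conditioning reduces entropy. Hence $d_m\le\Lambda/m$.

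The other live slots and $u$ are distributed as $\{u_1,\dots,u_{m-1}\}$ and $u_m$. By Pinsker's inequality, replacing $\kappa(u)$ with an independent uniform key changes each of the two laws by at most $\sqrt{\Lambda\ln2/(2m)}$.

Make this replacement, and condition on $\pi$ and on the other live keys and rows. Then $B$ is a function of the single row $G_u$. Let $G$ be a uniform row and $j$ an independent uniform index. The two laws of $(\kappa(u),G_u)$ are those of $(j,G)$ conditioned on $G(j)=0$ and on $G(j)=1$.

The distance between the resulting laws of $(j,B)$ is $\mathbb E|\beta_j|$, where $\beta_j=\mathbb E[(-1)^{G(j)}\mid B(G)]$. The bits of $G$ are independent, so $\sum_jI(G(j);B(G))\le s$ bits. Pinsker's inequality gives $\sum_j\mathbb E\beta_j^2\le2s\ln2$, and the distance is at most $\sqrt{2s\ln2/m}$. Adding the two replacement errors proves the lemma. ∎

*Theorem 4:* Let the hidden parameters of Task 2 be independent and uniform. An isolated agent with $s$ bits and $T$ pulls, where $T2^s<2^L$, is correct with probability at most
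$$\tfrac12+1.2\,T\sqrt{s/m}.$$

*Proof:* By averaging, we may fix the agent's randomness. Its arm is then a function of its state and the round. So at most $T2^s$ arms can ever be pulled, over all instances and runs.

Call a leaf *covered* if its value arm is among these arms. Call an internal node covered if at least two of its children are covered. A covered node of height $i$ has at least $2^i$ covered leaves below it. Hence the root is not covered.

Let $\mathcal C$ be the set of nodes whose whole path from the root, endpoints included, is uncovered. Fix $F$, and obtain $F'$ by flipping the bits in $\mathcal C$. This flips the correct answer. It changes no key arm, no value arm that can be pulled, and no box arm at a node outside $\mathcal C$. At a node in $\mathcal C$, it flips only the label of a covered child, and there is at most one such child.

Keep the keys random. For $0\le t\le T$, let hybrid $t$ answer the first $t$ pulls using $F$ and the others using $F'$. In hybrids $t-1$ and $t$, the state $A$ before pull $t$ has the same joint law with the keys.

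Condition on $A=a$, which fixes the arm. The keys of any one node then have entropy deficiency at most $\Lambda_a=\log(1/\mathbb P(A=a))$. If the arm differs under $F$ and $F'$, apply Lemma 3 with $B$ the next state and $E$ the keys of all other nodes. Since $\mathbb E\Lambda_A=H(A)\le s$, the two joint laws of the next state and all keys differ by at most
$$2\sqrt{2s\ln2/m}\le2.4\sqrt{s/m}.$$
From this point on, the two hybrids evolve by the same rule.

The laws of the answer under $F$ and $F'$ therefore differ by at most $2.4T\sqrt{s/m}$. The map $F\mapsto F'$ preserves the uniform law and flips the correct answer, which gives the bound. ∎

To see the exponential gap, fix $c\ge1$ and take $m=2^n$ and $L=\lceil2^{n/(2c+2)}\rceil$. Algorithm 2 uses $2n+2$ bits and $8L+1$ pulls. An isolated agent with at most $L/2$ bits and $(8L+1)^c$ pulls succeeds with probability at most $1/2+o(1)$ as $n\to\infty$.

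### E. Limits of Private Amplification

Consider any agent in the model of Section III, with $w=2^b$ states. Write $\tau_{\le t}$ for the transcript through round $t$. Let $Q$ be the law of the transcript under one fixed reference sequence of packets. For $Q(\tau_{\le t})>0$, define the row vector
$$\alpha_t(x)(i)=\frac{\mathbb P(\tau_{\le t},\ \text{state } i\text{ after round }t\mid x)}{Q(\tau_{\le t})},\qquad i\in[w].$$
Given the transcript, the peers' private states are independent of the agent's state and packets. Hence
$$\alpha_t(x)=\alpha_{t-1}(x)\,N_t(x_t), \tag{8}$$
where $N_t(x_t)$ is a nonnegative matrix determined by $x_t$ and $\tau_{\le t}$. Privacy gives $\|\alpha_t(x)\|_1\le e^\varepsilon$. When $\varepsilon=0$, each $\alpha_t(x)$ is a probability vector.

*Theorem 5:* Every perfectly private $b$-bit agent in the model of Section III can be simulated by an isolated $2^b$-bit agent with the same number of rounds. For every packet sequence, the joint law of the transcript, the arms and the answer is reproduced exactly.

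*Proof:* Read $\tau\sim Q$ from the random string, and pull the arms that it names. Let $\mathcal P_t$ be the set of nonnegative vectors in the affine hull of $\{\alpha_t(x)\}_x$. This is a polytope inside the probability simplex.

By (8), for every packet $x_t$, the matrix $N_t(x_t)$ maps the affine hull at time $t-1$ into the one at time $t$. It also preserves nonnegativity. It therefore maps $\mathcal P_{t-1}$ into $\mathcal P_t$.

Distinct vertices of $\mathcal P_t$ have distinct supports. Indeed, if two points have the same support, the segment joining them can be extended at both ends within $\mathcal P_t$. A vertex can thus be stored in $w$ bits.

The simulator starts at the single point of $\mathcal P_0$. Holding a vertex $p$ and receiving $x_t$, it writes $pN_t(x_t)$ as a convex combination of vertices of $\mathcal P_t$ and draws one accordingly. By induction, its expected vertex given $\tau$ is $\alpha_t(x)$. At the end, it draws a state from its vertex and applies the agent's answer rule. ∎

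*Theorem 6:* Let $0<\eta<1$. Consider an $\varepsilon$-private $b$-bit agent that receives $T$ packets and has no choice of arms. An isolated agent can reproduce the law of its answer within total variation $\eta$, for every packet sequence, using
$$O\!\big(e^\varepsilon\log(2/\eta)\cdot2^b\,(b+\varepsilon+\log(2T/\eta))\big)\ \text{bits}.$$

*Proof:* Read $\tau\sim Q$ from the random string. Evaluate (8), rounding every entry down to a multiple of $\rho=\eta/(2w(T+1))$ initially and after each round. The resulting vectors satisfy $0\le\tilde\alpha_t\le\alpha_t$, and each takes $O(w\log(e^\varepsilon/\rho))$ bits.

By privacy, transcripts of $Q$-probability zero never occur. An unrounded step therefore preserves $\mathbb E_Q\|\tilde\alpha_t\|_1$, and each rounding loses at most $w\rho$. So the measure $\nu(\tau,i)=Q(\tau)\tilde\alpha_T(i)$ lies below the true law of the transcript and final state, and has mass at least $1-\eta/2$. Its normalization is within $\eta/2$ of that law.

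Run $\lceil2e^\varepsilon\ln(2/\eta)\rceil$ independent copies on the same stream. Accept each with probability $e^{-\varepsilon}\|\tilde\alpha_T\|_1$. From the first accepted copy, draw a state with probabilities proportional to $\tilde\alpha_T$ and apply the answer rule. This samples the normalization of $\nu$. Each copy is accepted with probability at least $e^{-\varepsilon}/2$, so none is accepted with probability at most $\eta/2$. ∎

The last result explains why Theorem 4 must restrict the number of pulls.

*Theorem 7:* Suppose that pulls are independent and each arm has a fixed law. Consider a perfectly private agent with $b\ge1$ bits, $T\ge2$ pulls and a binary answer. An isolated agent can match its answer probabilities within $0.02$ using $O(b\log^2T)$ bits and $2^{O(b\log T)}$ pulls.

*Proof:* Read $\tau\sim Q$, which fixes the arms. Let $c_t(i)=\max_x\alpha_t(x)(i)\le1$, and delete the states with $c_t(i)=0$. Put
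$$M_t(x_t)_{ij}=c_{t-1}(i)\,N_t(x_t)_{ij}/c_t(j).$$
Every product of consecutive matrices $M_t(x_t)$ has entries in $[0,1]$. To see this, apply (8) to a packet sequence whose prefix attains the maximum defining $c$ at the initial state. By independence, the same bound holds for products of the means $\bar M_t$.

Given $\tau$, the probability of answer $1$ is
$$p=\sum_{i,j}(\bar M_1\cdots\bar M_T)_{ij}\,c_T(j)f(j),$$
where $f(j)$ is the probability of that answer from state $j$.

Estimate an entry of a product recursively. Split the product in half, sum over the $w$ middle states, and clip the result to $[0,1]$. Each level multiplies the error by at most $3w$, including rounding. So it suffices to estimate entries of single matrices $\bar M_t$ within $0.01\,w^{-2}(3w)^{-\lceil\log T\rceil}$.

There are $2^{O(b\log T)}$ such estimates. By Hoeffding's inequality, $2^{O(b\log T)}$ fresh pulls for each make all of them accurate with probability at least $0.99$. The recursion holds $O(\log T)$ frames of $O(b\log T)$ bits. Finally, answer $1$ with the estimated probability $p$, clipped to $[0,1]$. ∎

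## VI. Conclusion

Memory amplification by collaboration does not require disclosure. Peers who learn nothing about an agent's observations can make its $b$ bits do the work of $2^{b-1}$ bits. With public arm choices and the peers' own data given, perfectly private help can never make them do the work of more than $2^b$ bits. Exponential gains occur in best-arm identification with delayed, secret-shared feedback, and in a stationary environment when pulls are limited.

Two questions remain open. The first is whether a superpolynomial gain is possible for stationary arms whose observations fit in the agent's memory. The second is whether the dependence on $\log T$ in Theorem 6 is necessary when $\varepsilon>0$.
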